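\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\P{\mathbb P}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\arccot{\operatorname{arccot}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\centerline{\bf ON THE LIMITS OF A CHARACTERIZATION}
\centerline{\bf OF THE PARETO DISTRIBUTION}
\centerline{\bf WHEN THE THRESHOLD IS UNKNOWN}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $R_k$ be the ratio of the two largest among $k$ positive i.i.d.\ observations.
Volkova's tests for the Pareto law compare $R_k$ with a single observation, so they need a
known threshold. We replace this observation by a second ratio $R_l$, $2\le l<k$.
Equidistribution of $R_l$ and $R_k$ never characterizes the Pareto family. If both ratios
are Pareto with the same index and $k-l\le3$, then the parent law is Pareto, without any
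regularity assumption. This implication fails for infinitely many pairs with $k-l=6$ and for
all but finitely many pairs with $k-l\ge7$. The gaps $4$ and $5$ remain open. Consequences
for the Bahadur slopes of the corresponding tests are given.
\end{abstract}

\section{Introduction}

Denote by ${\cal P}^*$ the two-parameter Pareto family, with distribution functions (d.f.)
$$
F(x)=1-(x/c)^{-\lambda},\quad x\ge c,\quad c>0,\ \lambda>0,
$$
and by $\cal P$ its subfamily with threshold $c=1$. For positive i.i.d.\ rv's
$X_1,X_2,\ldots$ with d.f.\ $F$, let $X_{(1,k)}\le\ldots\le X_{(k,k)}$ be the ordered values
of the first $k$ of them. Put
$$
R_k=X_{(k,k)}/X_{(k-1,k)},\quad k\ge2,\qquad R_1=X_1 .
$$

Volkova \cite{Vol} built integral and Kolmogorov-type tests on the fact that $R_k$ and $R_1$
have the same law only for $F\in\cal P$. Following Ahsanullah \cite{Ah77}, she works with
absolutely continuous laws for which $\ln X_1$ is NBU or NWU. This means that its survival
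function satisfies $\bar G(x+y)\le\bar G(x)\bar G(y)$ for all $x,y\ge0$, or satisfies the
reverse inequality for all $x,y\ge0$. Continuity of $F$ is in fact enough, see \cite{RR},
\cite{RRR} and the references there. The case $k=2$ goes back to Puri and Rubin \cite{PR} and
was used for testing in \cite{OJM}.

The threshold enters this construction only through $R_1$. For $F\in{\cal P}^*$ all the ratios
$R_2,R_3,\ldots$ have d.f.\ $1-t^{-\lambda}$, whatever $c$ is. One may therefore try to test the
wider hypothesis $H_0:F\in{\cal P}^*$ with two ratios $R_l$, $R_k$, where $2\le l<k$. We
investigate how far this improvement can go.

The closest earlier work is the following. Rossberg \cite{Ros} showed that $|Y_1-Y_2|$ is
standard exponential when the $Y_i$ have the d.f.
\begin{equation}\label{ros}
1-e^{-y}\bigl(1+\pi^{-2}(1-\cos2\pi y)\bigr),\quad y\ge0,
\end{equation}
see also \cite[Appendix B]{CLX}. So the law of $R_2$ alone does not characterize ${\cal P}^*$.
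Characterizations by two equidistributed spacings are known for a monotone hazard rate
\cite{Ah78}, \cite{GG}, and one of them was turned into Pareto tests in \cite{Obr}; see the
survey \cite{NASV}. We are not aware of a characterization by the marginal laws of two
spacings that is free of such restrictions. Our first result is one of this kind.

\begin{theorem}\label{T1}
Let $l\ge2$ and $1\le k-l\le3$, and let $F$ be the d.f.\ of an arbitrary positive rv. The
ratios $R_l$ and $R_k$ have one and the same d.f.\ from $\cal P$ iff $F\in{\cal P}^*$.
\end{theorem}

The next theorem shows that one Pareto ratio is not enough, and that the direct analogue of
Volkova's characterization is false for every pair of orders. We call $F$
{\it $\varepsilon$-close} if it is concentrated on $[1,\infty)$ and has there a density $f$
with $|x^2f(x)-1|\le\varepsilon$.

\begin{theorem}\label{T2}
Let $2\le l<k$ and $\varepsilon>0$. Each of the properties

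{\rm (a)} $\P(R_l>t)=1/t$ for all $t\ge1$,

{\rm (b)} $R_l$ and $R_k$ have the same law,

\noindent holds for some $\varepsilon$-close $F\notin{\cal P}^*$. If $l\ge360$, each of them
also holds for some $F\notin{\cal P}^*$ with a positive density on $[1,\infty)$ for which
$\ln X_1$ is NBU, and for another such $F$ for which it is NWU.
\end{theorem}

For $l=2$ property (a) is the one found by Rossberg, and the form of our examples is
suggested by (\ref{ros}). It is less expected that Theorem \ref{T1} really needs a bound on
the gap $k-l$.

\begin{theorem}\label{T3}
Consider the property
\begin{equation}\label{both}
\P(R_l>t)=\P(R_k>t)=1/t\quad\mbox{for all }t\ge1 .
\end{equation}

{\rm (a)} Let $\varepsilon>0$. For all but finitely many pairs with $l\ge2$ and $k-l\ge7$,
it holds for some $\varepsilon$-close $F\notin{\cal P}^*$.

{\rm (b)} For $k-l=6$ and all sufficiently large $l\equiv5\pmod{12}$, it holds for some
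absolutely continuous $F\notin{\cal P}^*$.
\end{theorem}

Thus the largest bound on $k-l$ under which Theorem \ref{T1} is true is $3$, $4$ or $5$. We
have not been able to decide which.

To pass to tests, let $H_n^{(m)}(t)$ be the $U$-empirical d.f.\ of $R_m$, that is, the
proportion of $m$-element subsamples of $X_1,\ldots,X_n$ in which this ratio is less than $t$.
Consider the statistics
\begin{align*}
I_n^{(l,k)}&=\int_1^\infty\bigl(H_n^{(k)}(t)-H_n^{(l)}(t)\bigr)\,dH_n^{(l)}(t),\\
D_n^{(l,k)}&=\sup_{t\ge1}\bigl|H_n^{(k)}(t)-H_n^{(l)}(t)\bigr|,\\
M_n^{(l,k)}&=\inf_{\lambda>0}\ \max_{m\in\{l,k\}}\ \sup_{t\ge1}
\bigl|H_n^{(m)}(t)-1+t^{-\lambda}\bigr| ,
\end{align*}
and reject $H_0$ when they are large. For $l=1$ the first two are the statistics of
\cite{Vol}. For $l\ge2$ none of the three changes under the maps $X\to cX^p$ with $c,p>0$, so
they are distribution-free under $H_0$.

Sections 2, 3 and 4 contain the proofs of the three theorems. In Section 5 we deduce that, for
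$l\ge2$, the statistics $I_n^{(l,k)}$ and $D_n^{(l,k)}$ have zero Bahadur slope at some fixed
alternatives, whereas $M_n^{(l,k)}$ with $k-l\le3$ is consistent against all continuous ones.
Throughout the paper
$$
j=l-1\ge1,\qquad J=k-1,\qquad d=k-l=J-j .
$$

\section{Two Pareto ratios with $k-l\le3$}

Let $Y_i=\ln X_i$ have d.f.\ $G$, and put $\bar G=1-G$, $S_m=\ln R_m$. Integrals without limits
are taken over the real line. If $G$ has a density $g$, then conditioning on the largest
observation gives
\begin{equation}\label{tail}
\P(S_{m+1}>t)=(m+1)\int G^m(y)g(y+t)\,dy,\quad t\ge0,\ m\ge1 .
\end{equation}
For $F\in{\cal P}^*$ the right-hand side is proportional to $e^{-\lambda t}$. This proves the
``if'' part of Theorem \ref{T1}.

For the converse we replace $X$ by $X^\lambda$ and assume that $S_{j+1}$ and $S_{J+1}$ are
standard exponential. We shall show that $g$ exists and that $v=g-\bar G$ vanishes where $G>0$.

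\subsection{Small values of the spacing}

An atom of $G$ would give $\P(S_{J+1}=0)>0$, so $G$ is continuous. Hence for Borel sets
$B\subset(0,\infty)$
\begin{equation}\label{law}
\int_Be^{-t}dt=J(J+1)\iint\mathbf 1\{x-y\in B\}\,G^{J-1}(y)\,dG(x)\,dG(y).
\end{equation}
Take $a$ with $G(a)>0$. Let $\mu$ be the restriction of $dG$ to $(a,\infty)$, and let
$\check\mu$ be its reflection. The measure $\mu*\check\mu$ is symmetric and has no atom at zero,
so by (\ref{law}) it has a density bounded by a constant $C$. If $\varphi_h$ is the uniform
density on $[-h,h]$, then
$$
\|\mu*\varphi_h\|_2^2=\int\varphi_h*\varphi_h\;d(\mu*\check\mu)\le C .
$$
Letting $h\to0$, we see that $\mu$ has a square integrable density. Thus $G$ has a density $g$,
and $g\in L^2(a,\infty)$ whenever $G(a)>0$.

Put $W=G^{J-1}$. By (\ref{law}),
\begin{equation}\label{dens}
J(J+1)\int W(y)g(y)g(y+t)\,dy=e^{-t}\quad\mbox{for almost all }t>0 .
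\end{equation}
Below $t$ tends to zero through such values. Restrict the integral to $y>a$, let $t\to0$ using
the continuity of shifts in $L^2$, and then let $G(a)\downarrow0$. We obtain
\begin{equation}\label{sq}
J(J+1)\int Wg^2\,dy\le1 .
\end{equation}
The inequality $2g(y)g(y+t)\le g^2(y)+g^2(y+t)$, together with (\ref{dens}) and (\ref{sq}), gives
$$
\frac{J(J+1)}2\int\bigl(W(y)-W(y-t)\bigr)g^2(y)\,dy\le1-e^{-t}.
$$
The integrand is nonnegative. Dividing by $t$ and applying Fatou's lemma, we get
\begin{equation}\label{cube}
\frac{(J-1)J(J+1)}2\int G^{J-2}g^3\,dy\le1 .
\end{equation}
Since
$$
\int G^{J-1}\bar Gg\,dy=\frac1{J(J+1)},\qquad
\int G^{J-2}\bar G^2g\,dy=\frac2{(J-1)J(J+1)},
$$
the bounds (\ref{sq}) and (\ref{cube}) can be written as
\begin{equation}\label{loc}
\int G^{J-1}gv\,dy\le0,\qquad \int G^{J-2}g\,(g^2-\bar G^2)\,dy\le0 .
\end{equation}

\subsection{The first two moments}

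Put $\bar G_1(y)=\int_y^\infty\bar G(x)\,dx$. Integrating (\ref{tail}) against $dt$ and $t\,dt$,
we find that
\begin{equation}\label{mom}
\int G^m\bar G\,dy=\int G^m\bar G_1\,dy=\frac1{m+1},\qquad m\in\{j,J\}.
\end{equation}
Therefore the quantities
$$
V(y)=\int_y^\infty v(x)\,dx=\bar G(y)-\bar G_1(y),\qquad a_m=\int G^mv\,dy\quad(m\ge j)
$$
are finite, and
\begin{equation}\label{zero}
a_j=a_J=0,\qquad \int G^jV\,dy=\int G^JV\,dy=0 .
\end{equation}

For $m\ge j$ we have, almost everywhere,
$$
\Bigl(\frac{G^{m+1}V}{m+1}+\frac{G^mV^2}2\Bigr)'
=G^m\bar GV-\frac{G^{m+1}v}{m+1}+\frac m2\,G^{m-1}gV^2 .
$$
The function in brackets is locally absolutely continuous and tends to zero at $+\infty$. It
also tends to zero at $-\infty$. Indeed, $\bar G_1(y)\sim|y|$ there, so $V(y)=O(|y|)$, and
$\int_{-\infty}^0|y|G^j\,dy<\infty$ by (\ref{mom}). As $G$ is monotone, this forces
$y^2G^j(y)\to0$. Integrating and dropping the last, nonnegative, term, we get
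$$
\int G^m\bar GV\,dy\le\frac{a_{m+1}}{m+1}.
$$
Sum over $j\le m<J$. The left-hand sides add up to $\int(G^j-G^J)V\,dy=0$, so
\begin{equation}\label{sum}
\sum_{m=j+1}^{J}\frac{a_m}m\ge0 .
\end{equation}

\subsection{End of the proof of Theorem \ref{T1}}

Let $\Delta=\int G^{J-1}v^2\,dy$. It is finite by (\ref{sq}) and (\ref{mom}). From $a_J=0$,
$\bar G=g-v$ and (\ref{loc}) we obtain
$$
a_{J-1}=\int G^{J-1}\bar Gv\,dy=\int G^{J-1}gv\,dy-\Delta\le-\Delta .
$$
Next,
$$
\tfrac12\,g\,(g^2-\bar G^2)-\bar G^2v=\tfrac12\,v^2(g+2\bar G)\ge0 .
$$
If $d\ge2$, this and (\ref{loc}) give $a_{J-2}-2a_{J-1}=\int G^{J-2}\bar G^2v\,dy\le0$, whence
$$
a_{J-2}\le-2\Delta .
$$
For $d=1$ and $d=2$ the equality $a_j=0$ now yields $\Delta=0$. For $d=3$ the same follows from
(\ref{sum}).

So $g=\bar G$ almost everywhere on the interval $\{G>0\}=(y_0,\infty)$, and
$\bar G(y)=Ce^{-y}$ there. Since $G$ is a continuous d.f., $y_0$ is finite and $C=e^{y_0}$.
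Thus $F\in{\cal P}^*$. \qed

\section{Alternatives with a damped oscillation}

Let $s=\sigma+i\tau$ with $\sigma\ge1$, $\tau>0$. Let $z\ne0$ be complex and put
$b=\bar z/\bar s$. In this section and the next one, $G$ denotes the function
$$
G(y)=1-e^{-y}-2\Re(be^{-sy}),\quad y\in\mathbb R,
$$
whose derivative is
\begin{equation}\label{g}
g(y)=e^{-y}\bigl(1+2\Re(bs\,e^{-(s-1)y})\bigr).
\end{equation}
We call $(s,z)$ {\it admissible} if $G$ has a zero $y_0$ such that $g>0$ on $[y_0,\infty)$. Then
the restriction of $G$ to $[y_0,\infty)$ is the d.f.\ of a rv $Y$, and we write $F_{s,z}$ for the
d.f.\ of $e^{Y-y_0}$. Distinct exponentials are linearly independent, so
$F_{s,z}\notin{\cal P}^*$.

By (\ref{tail}), under $F_{s,z}$ we have
$$
\P(S_{m+1}>t)=c_me^{-t}+2(m+1)\Re\bigl(bs\,\Phi_me^{-st}\bigr),\qquad
\Phi_m=\int_{y_0}^\infty e^{-sy}G^m(y)\,dy .
$$
The constant $c_m$ is determined by the value $1$ at $t=0$. Consequently
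\begin{equation}\label{red}
\begin{aligned}
\Phi_m=0\quad&\Longrightarrow\quad\P(R_{m+1}>t)=1/t,\ \ t\ge1;\\
l\,\Phi_j=k\,\Phi_J\quad&\Longrightarrow\quad R_l\mbox{ and }R_k\mbox{ have the same law}.
\end{aligned}
\end{equation}

Write $(a)_m=a(a+1)\cdots(a+m-1)$ and put
$$
A_m=\prod_{r=1}^m\frac{2\sigma-1+r}{s+r},\qquad \rho_m=\frac{(2\sigma)_m}{|(2s)_m|}.
$$
Note that $\rho_m$ decreases in $m$ and $\rho_1=\sigma/|s|$. Split the integral $\Phi_m$ at zero,
expand $G^m$ on $[0,\infty)$ by the binomial formula, and use
$\int_0^\infty e^{-ay}(1-e^{-y})^m\,dy=m!/(a)_{m+1}$ for $\Re a>0$. The result is
\begin{equation}\label{Phi}
\Phi_m=\frac{m!}{s\,(2\sigma)_m}\bigl(A_m-z(1+\omega_m)\bigr),\qquad
\omega_m=\frac{b\,(2\sigma)_m}{\bar b\,(2s)_m}-\sum_{r=2}^mB_{m,r}-B_m,
\end{equation}
where
\begin{align*}
B_{m,r}&=\frac{(2\sigma)_m}{m!\,\bar b}\binom mr\int_0^\infty e^{-sy}
\bigl(-2\Re(be^{-sy})\bigr)^r(1-e^{-y})^{m-r}\,dy,\\
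B_m&=\frac{(2\sigma)_m}{m!\,\bar b}\int_{y_0}^0e^{-sy}G^m(y)\,dy .
\end{align*}
Taking absolute values under the integral sign gives
\begin{equation}\label{Bmr}
|B_{m,r}|\le\frac{2\,(2|b|)^{r-1}(2\sigma)_m}{r!\,((r+1)\sigma)_{m-r+1}} .
\end{equation}
It is essential for Section 4 that the constants in the next lemma depend neither on $m$ nor
on $s$.

\begin{lem}\label{L1}
Every pair $(s,z)$ with $0<|z|\le1/20$ is admissible. For such pairs $|sy_0|\le4|z|$, the d.f.\
$F_{s,z}$ is $8|z|$-close, and $\omega_m$ is a continuous function of $(s,z)$ with
$$
|\omega_m|\le\rho_m+25|z|,\qquad m\ge1 .
$$
\end{lem}

\begin{proof}
We have $|b|\le\sigma|b|\le|z|$. For $y\ge-4|b|$ both $|e^{-sy}|$ and $|e^{-(s-1)y}|$ are at most
$e^{1/5}<5/4$. Hence $|e^yg(y)-1|\le\frac52|z|<1$ there. Also
$$
G(-4|b|)\le-4|b|+\tfrac52|b|<0,\qquad G(4|b|)\ge1-e^{-4|b|}-2|b|>0 .
$$
So $G$ has exactly one zero $y_0\ge-4|b|$, and $|y_0|<4|b|$. This zero is simple, so $y_0$ and
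$\omega_m$ are continuous in $(s,z)$. For $y\ge0$ the ratio $g(y+y_0)/e^{-y}$ lies between
$e^{-4|z|}(1-\frac52|z|)$ and $e^{4|z|}(1+\frac52|z|)$, hence within $8|z|$ of $1$.

Since $\sigma\ge1$,
$$
(2\sigma)_m=(2\sigma)_{r-1}\,(2\sigma+r-1)_{m-r+1}\le\sigma^{r-1}r!\,((r+1)\sigma)_{m-r+1}.
$$
By (\ref{Bmr}), $\sum_r|B_{m,r}|\le2\sum_{r\ge2}(2|z|)^{r-1}\le5|z|$. Between $0$ and $y_0$ we have
$|G|\le|G(0)|\le2|b|$, because $G$ is monotone there. Using $(2\sigma)_m\le(2\sigma)^mm!$, we get
$|B_m|\le5(4\sigma|b|)^m\le20|z|$.
\end{proof}

\subsection{One Pareto ratio, or two equidistributed ratios}

We prove the first assertion of Theorem \ref{T2}. Put
$$
\varkappa=0\ \mbox{ in case (a)},\qquad
\varkappa=\prod_{r=j+1}^J\frac{r+1}{2\sigma-1+r}\ \mbox{ in case (b)}.
$$
We take $\sigma>1$, so that $\varkappa<1$. By (\ref{red}) and (\ref{Phi}), in both cases it is
enough to solve
\begin{equation}\label{fix}
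z=z_0-z\,\frac{\omega_j-\varkappa\omega_J}{1-\varkappa},\qquad\mbox{where }\
z_0=\frac{A_j-\varkappa A_J}{1-\varkappa}.
\end{equation}
Suppose that
\begin{equation}\label{chi}
z_0\ne0,\qquad \chi:=\frac{2(\rho_j+38|z_0|)}{1-\varkappa}\le\frac13 .
\end{equation}
Then Lemma \ref{L1} applies on the disc $|z-z_0|\le|z_0|/2$, and the right-hand side of
(\ref{fix}) maps this disc continuously into itself. By Brouwer's theorem there is a solution,
and it satisfies $|z/z_0-1|\le\frac32\chi$.

Now take $s=2+i\tau$ and let $\tau\to\infty$. The number $\varkappa$ does not depend on $\tau$,
while $|A_m|\sim(4)_m\tau^{-m}$ and $\rho_j\le2/\tau$. So (\ref{chi}) holds for large $\tau$, and
the solution $z$ tends to zero. By Lemma \ref{L1}, $F_{s,z}$ is eventually $\varepsilon$-close.

\subsection{NBU and NWU alternatives}

Let $l\ge360$. Choose an angle $\theta\in[63^\circ,64^\circ]$ with $l\theta\equiv-50^\circ$ modulo
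$360^\circ$, and let $s\to\infty$ along the ray $\arg s=\theta$. Then
$$
\varkappa\to0,\qquad z_0\to(2\cos\theta)^je^{-ij\theta},\qquad \rho_j\to\cos^j\theta .
$$
Here $(2\cos\theta)^j<0.91^{359}<10^{-14}$. So for large $|s|$ condition (\ref{chi}) holds with
$\chi<10^{-11}$, and (\ref{fix}) has a solution. Put $\beta=be^{-sy_0}$. From $b=\bar z/\bar s$ and
$|sy_0|\le4|z|$ we obtain, for large $|s|$,
$$
\arg\beta\in[-51^\circ,-49^\circ],\qquad|\beta|<10^{-2},\qquad \arg(s-1)\le65^\circ .
$$

The survival function of $Y-y_0$ is
$$
Q(x)=e^{-x}\bigl(1-2\Re(\beta E_x)\bigr),\qquad E_x=1-e^{-(s-1)x},\quad x\ge0 .
$$
We claim that $\arg E_x\in[-14^\circ,65^\circ]$ for $x>0$. If $\tau x\le\pi$, then $\Re E_x>0$ and
$\Im E_x\ge0$. Moreover, $E_x/(s-1)=\int_0^xe^{-(s-1)t}dt$ has nonpositive imaginary part, so
$0\le\arg E_x\le\arg(s-1)$. If $\tau x>\pi$, then
$|E_x-1|\le\exp(-\pi\cot65^\circ)<0.24<\sin14^\circ$. This proves the claim.

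The identity $E_x+E_y-E_{x+y}=E_xE_y$ gives
$$
e^{x+y}\bigl(Q(x+y)-Q(x)Q(y)\bigr)=2\Re(\beta E_xE_y)-4\Re(\beta E_x)\Re(\beta E_y).
$$
For $x,y>0$ the argument of $\beta E_xE_y$ lies in $[-79^\circ,81^\circ]$. Hence the right-hand
side is at least $(2\cos81^\circ-4|\beta|)\,|\beta E_xE_y|>0$, and $Y-y_0$ is NWU. If we choose
$l\theta\equiv130^\circ$ instead, the same bounds hold for $-\beta$ and we get an NBU law. Theorem
\ref{T2} is proved. \qed

\section{Two Pareto ratios with $k-l\ge6$}

To prove Theorem \ref{T3} we must solve $\Phi_j=\Phi_J=0$, and now both $s$ and $z$ are unknown.
Using principal logarithms, put
$$
L(s)=\sum_{r=j+1}^J\ln\frac{s+r}{2\sigma-1+r},\qquad\mbox{so that }\ e^{L(s)}=A_j/A_J .
$$
Write $z=A_j(s)e^w$. By (\ref{Phi}) it is enough to solve, for some integer $N$, the system
\begin{equation}\label{sys}
\begin{aligned}
w+\ln(1+\omega_j)&=0,\\
L(s)-2\pi iN-\ln(1+\omega_j)+\ln(1+\omega_J)&=0 .
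\end{aligned}
\end{equation}
We use the Poincar\'e--Miranda theorem \cite{Kul}: a continuous map from a box in $\mathbb R^m$ to
$\mathbb R^m$ has a zero if, for each $r$, its $r$-th coordinate is positive on one of the two
faces orthogonal to the $r$-th axis and negative on the other.

\begin{lem}\label{L2}
Let $0<\eta\le1$ and $0<\alpha\le\eta/300$. Suppose that an integer $N$ and a continuous map
$s(p,q)$ from $[0,1]^2$ to $\{\sigma\ge1,\ \tau>0\}$ satisfy the following conditions:

{\rm (i)} $|A_j|\le\alpha$ and $\rho_j\le\alpha$ on the whole square;

{\rm (ii)} $\Re L\ge\eta$ for $p=0$, and $\Re L\le-\eta$ for $p=1$;

{\rm (iii)} $\Im L\le2\pi N-\eta$ for $q=0$, and $\Im L\ge2\pi N+\eta$ for $q=1$.

\noindent Then {\rm(\ref{both})} holds for some $22\alpha$-close $F\notin{\cal P}^*$.
\end{lem}

\begin{proof}
Let $\Re w$ and $\Im w$ range over $[-1,1]$. Then $0<|z|\le e\alpha<1/20$. By Lemma \ref{L1},
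for $m\in\{j,J\}$ we have $|\omega_m|\le69\alpha\le0.23\eta$, so
$|\ln(1+\omega_m)|\le0.3\eta$. The Poincar\'e--Miranda theorem now applies to the four real
equations (\ref{sys}) in the variables $\Re w,\Im w,p,q$. Finally, $8|z|\le22\alpha$.
\end{proof}

\subsection{A fixed gap $d\ge7$}

Let $d$ be fixed and $j\to\infty$. Put $s=j\zeta$, where $\zeta=x+iy$ with $x,y>0$. Uniformly on
compact subsets of this quadrant,
\begin{gather*}
L(s)\to d\ln\xi,\qquad\mbox{where }\ \xi=\frac{1+\zeta}{1+2x},\\
\frac{\ln|A_j|}j\to\int_0^1\ln\frac{2x+u}{|\zeta+u|}\,du,\qquad
\frac{\ln\rho_j}j\to\int_0^1\ln\frac{2x+u}{|2\zeta+u|}\,du<0 .
\end{gather*}
The map $\zeta\mapsto\xi$ is a homeomorphism of the quadrant onto the half-strip
$\{\frac12<\Re\xi<1,\ \Im\xi>0\}$. This half-strip contains $e^{2\pi i/d}$ exactly when $d\ge7$.

Let $\zeta_d$ be the preimage of $e^{2\pi i/d}$. The expression
$$
(2x+u)^2-|\zeta+u|^2=3x^2+2xu-y^2
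$$
increases strictly in $u$, and for $\zeta=\zeta_d$ it vanishes at $u=1$. So the limit of
$j^{-1}\ln|A_j|$ is negative at $\zeta_d$, and hence on a compact neighbourhood of it. Define
$\zeta(p,q)$ by
$$
d\ln\xi=2\pi i+2\eta\bigl((1-2p)+i(2q-1)\bigr),
$$
where $\eta\in(0,1]$ is so small that $\zeta(p,q)$ stays in this neighbourhood. For any
$\alpha>0$ and all large $j$, the map $s=j\zeta(p,q)$ satisfies (i)--(iii) with $N=1$.

Thus for each fixed $d\ge7$ the assertion of Theorem \ref{T3}(a) holds for all but finitely
many $l$.

\subsection{Large gaps}

It remains to prove this assertion for all $d\ge d_0(\varepsilon)$ and all $j\ge1$. Fix
$0<\gamma\le\min(1/1200,\varepsilon/88)$ and put
$$
\delta=d^{-1/3},\qquad T=\delta J,\qquad
h(\tau)=\min\Bigl(\gamma\tau,\ \frac{3\tau^2}{4j}\Bigr).
$$
We apply Lemma \ref{L2} with $\eta=1$, $\alpha=4\gamma$ and
$$
\tau=(1+q)T,\qquad \sigma=1+p\,h(\tau).
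$$
All limits below are taken as $d\to\infty$ and are uniform in $j,p,q$. Since $T\ge d^{2/3}$, we
may assume that $\sigma\le2\gamma\tau$. Put
$$
u_r=2\sigma-1+r,\qquad U_r=u_r^2-|s+r|^2=(\sigma-1)(3\sigma-1+2r)-\tau^2 .
$$
Then $u_r\le2J$ for $r\le J$. We check the three conditions in turn.

\begin{itemize}
\item[(i)] We have $\rho_j\le\sigma/\tau\le2\gamma$ and $|A_1|\le2\sigma/\tau\le4\gamma$. For
$j\ge2$,
$$
2\ln|A_j/A_1|\le\sum_{r=2}^j\frac{U_r}{|s+r|^2}.
$$
The numbers $U_r$ are nondecreasing in $r$, and the weights $|s+r|^{-2}$ are decreasing. The
arithmetic mean of $U_2,\ldots,U_j$ is
$$
(\sigma-1)(3\sigma+1+j)-\tau^2\le\bigl(8\gamma^2+\tfrac34-1\bigr)\tau^2<0 .
$$
By Chebyshev's sum inequality the sum is negative. Hence $|A_j|\le4\gamma$.

\item[(ii)] For $p=0$ we have $\sigma=1$, and
$\Re L\ge\frac d2\ln(1+\delta^2/4)\to\infty$. For $p=1$ we use
$$
2\Re L\le-\Sigma,\qquad\mbox{where }\ \Sigma=\sum_{r=j+1}^JU_r/u_r^2,
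$$
and show that $\Sigma\to\infty$.

If $h(\tau)=3\tau^2/(4j)$, then $U_r\ge\tau^2/2$ for $r>j$, so $\Sigma\ge d\delta^2/8$.

If $h(\tau)=\gamma\tau$, then $U_r\ge\gamma\tau u_r-\tau^2$. For $r\ge2\tau/\gamma$ we have
$u_r\le2r$ and therefore $U_r/u_r^2\ge\gamma\tau/(4r)$. When $j\ge2\tau/\gamma$, this gives
$\Sigma\ge\gamma d\delta/4$. When $j<2\tau/\gamma$, the terms with $r<2\tau/\gamma$ add up to at
least $-\tau^2\sum_{r\ge1}u_r^{-2}\ge-\tau/(2\gamma)$, so
$$
\Sigma\ge\tau\Bigl(\frac\gamma4\ln\frac\gamma{5\delta}-\frac1{2\gamma}\Bigr).
$$
All three lower bounds tend to infinity.

\item[(iii)] Put $x_r=(1+r)/T$. Since $\Im L=\sum_{r=j+1}^J\arccot((\sigma+r)/\tau)$, we have
\begin{align*}
\Im L&\le\Theta_0:=\sum_{r=j+1}^J\arccot x_r&&\mbox{for }q=0,\\
\Im L&\ge\Theta_1:=\sum_{r=j+1}^J\arccot(x_r/2+\gamma)&&\mbox{for }q=1 .
\end{align*}
Subtract these sums term by term. A difference is negative only if $x_r<2\gamma$. There are at
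most $2\gamma T$ such indices, and each contributes at least $-\gamma$. If $x_r\ge1$, the
difference is at least
$$
\frac{x_r/4}{1+x_r^2}\ge\frac1{8x_r}\ge\frac\delta{16}.
$$
For $j\ge T$ all $d$ indices are of this kind, and $\Theta_1-\Theta_0\ge d\delta/16$. For $j<T$ at
least $J/2$ of them are, and $\Theta_1-\Theta_0\ge T(1/32-2\gamma^2)$. So
$\Theta_1-\Theta_0\to\infty$, and there is an integer $N$ with
$\Theta_0+1\le2\pi N\le\Theta_1-1$.
\end{itemize}

Lemma \ref{L2} gives an $88\gamma$-close d.f.\ with property (\ref{both}). Together with the
previous subsection this proves Theorem \ref{T3}(a). \qed

\subsection{The gap $d=6$}

Here $e^{2\pi i/d}$ lies on the edge of the half-strip of Subsection 4.1, and the outcome is
decided by the exponentially small terms $\omega_m$. Let $l=j+1\equiv5\pmod{12}$ tend to
infinity. Put
$$
\nu=3^{-(j-1)/2},\qquad s=\frac j{\nu q}\,e^{i(\pi/3+\nu p)},\qquad z=A_j(s)\,e^{\nu w}.
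$$
The point $(p,q,w)$ ranges over a fixed compact subset of
$\mathbb R\times(0,\infty)\times\mathbb C$, and all estimates are uniform on it. Since
$J^2/\sigma\to0$, we have $(a)_m\sim a^m$ for $|a|\ge\sigma$ and $m\le J$. Also
$\arg s=\pi/3+o(1/j)$. Hence
$$
z\to e^{2\pi i/3},\qquad |s|\,b\to e^{-i\pi/3},\qquad bs\to1,\qquad 2\sigma|b|\to1 .
$$

As $z$ is not small, Lemma \ref{L1} does not apply, and we check admissibility directly. Put
$y=x/|s|$ in (\ref{g}). Uniformly in $x\ge0$,
$$
e^yg(y)\to1+2e^{-x/2}\cos(\sqrt3\,x/2)\ge1-2e^{-\pi/(2\sqrt3)}>0 .
$$
For large $j$ we also have $G(0)=-2\Re b<0<G(3|b|)$. So $(s,z)$ is admissible, with a simple zero
$y_0\in(0,3|b|)$, and $\omega_m$ is continuous in $(p,q,w)$.

Let $m\in\{j,J\}$ and consider the terms of $\omega_m$ in (\ref{Phi}). The first has modulus
$\rho_m\sim2^{-m}$. Since $|G|\le2|b|$ on $[0,y_0]$, we have $B_m=O(3^m/m!)$. For $3\le r\le m$ and
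large $j$, inequality (\ref{Bmr}) gives
$$
|B_{m,r}|\le\frac{4\,(2\sigma|b|)^{r-1}(r+1)^{r-1}}{r!}\Bigl(\frac2{r+1}\Bigr)^m
\le4\cdot2^{-m}\Bigl(\frac{8e}{r+1}\Bigr)^r .
$$
All these terms together are $O(2^{-m})=o(\nu)$. The remaining one is
\begin{align*}
B_{m,2}&=(2\sigma)_m\Bigl(\frac{b^2}{2\bar b\,(3s)_{m-1}}+\frac b{(2s+\bar s)_{m-1}}
+\frac{\bar b}{2\,(s+2\bar s)_{m-1}}\Bigr)\\
&=3^{-(m-1)/2}\Bigl(e^{-i(m+1)\pi/6}+\tfrac12\,e^{i(m+1)\pi/6}+o(1)\Bigr),
\end{align*}
because $2e^{i\pi/3}+e^{-i\pi/3}=\sqrt3\,e^{i\pi/6}$. Put
$c_*=e^{i\pi/6}+\frac12e^{-i\pi/6}$. Since $j+1\equiv5$ and $J+1\equiv11\pmod{12}$,
$$
\omega_j=\nu\,(c_*+o(1)),\qquad\omega_J=-\nu\,(c_*/27+o(1)).
$$
On the other hand,
\begin{align*}
L(s)&=6\ln\frac s{2\sigma}+\sum_{r=j+1}^{j+6}\Bigl(\frac rs-\frac{r-1}{2\sigma}\Bigr)+O(\nu^2)\\
&=2\pi i+\nu\bigl(12p\,e^{i\pi/6}-6q\,e^{i\pi/3}+o(1)\bigr).
\end{align*}

Take $N=1$ in (\ref{sys}), write $\nu w$ for $w$, and divide by $\nu$. The left-hand sides
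converge uniformly to the invertible real affine map
$$
(p,q,w)\mapsto\Bigl(w+c_*,\ \ 12p\,e^{i\pi/6}-6q\,e^{i\pi/3}-\tfrac{28}{27}\,c_*\Bigr).
$$
Multiply its second component by $e^{-i\pi/6}$ and take the imaginary part. We see that the zero
of this map has $q=7\sqrt3/81$, which is positive. So we may take for our compact set a small
closed ball centred at this zero. By Brouwer's theorem, every sufficiently small continuous
perturbation of the map vanishes somewhere in the ball. Hence (\ref{sys}) has a solution for all
large $l\equiv5\pmod{12}$. This proves Theorem \ref{T3}(b). \qed

\section{Bahadur slopes of the tests}

Let $T_n$ be one of our three statistics. Its attained level $\ell_n$ is the value of the function
$a\mapsto\P_{H_0}(T_n\ge a)$ at the observed $T_n$. The exact slope at an alternative $F$ is the
almost sure limit of $-2n^{-1}\ln\ell_n$ under $F$, see \cite{Bah}, \cite{Nik}.

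Let $F$ be continuous, and let $H^{(m)}$ be the d.f.\ of $R_m$, which is then continuous too. By
the Glivenko--Cantelli theorem for $U$-empirical d.f.'s \cite{HJS}, $H_n^{(m)}\to H^{(m)}$
uniformly with probability one. So $T_n$ converges almost surely to the number $b_T(F)$ obtained by
replacing $H_n^{(m)}$ with $H^{(m)}$ in its definition.

\begin{theorem}\label{T4}
Let $2\le l<k$.

{\rm (a)} If $k-l\le3$, then for every continuous $F\notin{\cal P}^*$ the attained level of
$M_n^{(l,k)}$ satisfies, almost surely,
$$
\liminf_{n\to\infty}\bigl(-2n^{-1}\ln\ell_n\bigr)\ge4b_M^2(F)/k>0 .
$$
In particular, this test is consistent against $F$.

{\rm (b)} The exact slopes of $I_n^{(l,k)}$ and $D_n^{(l,k)}$ are zero at the alternatives of
Theorem {\rm\ref{T2}} that have property {\rm(b)}. For the pairs covered by Theorem {\rm\ref{T3}},
the exact slopes of all three statistics are zero at the alternatives of that theorem.
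\end{theorem}

\begin{proof}
(a) If $b_M(F)=0$, then $H^{(l)}$ and $H^{(k)}$ are uniform limits of one sequence of d.f.'s
$1-t^{-\lambda_r}$. Taking $t$ with $H^{(l)}(t)=1/2$, we see that $\lambda_r$ has a finite positive
limit. Then $F\in{\cal P}^*$ by Theorem \ref{T1}. So $b_M(F)>0$.

Under $H_0$, $M_n^{(l,k)}\le\max_m\sup_t|H_n^{(m)}(t)-H^{(m)}(t)|$. Let $0<a'<a$. By monotonicity,
if this bound is at least $a$, then one of the deviations is at least $a'$ at some point of a
finite grid that does not depend on $n$. By Hoeffding's inequality \cite{Hoe}, a $U$-statistic of
degree $m\le k$ with kernel in $[0,1]$ deviates from its mean by $a'$ or more with probability at
most $2\exp(-2\lfloor n/k\rfloor a'^2)$. Hence
$$
\limsup_{n\to\infty}n^{-1}\ln\P_{H_0}(M_n^{(l,k)}\ge a)\le-2a^2/k .
$$
It remains to let $a\uparrow b_M(F)$.

(b) In each case $b_T(F)=0$. So for every $a>0$ we eventually have
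$\ell_n\ge\P_{H_0}(T_n\ge a)$. We bound this probability from below using the log-Weibull d.f.\
$F_\theta(x)=1-\exp(-(\ln x)^{1+\theta})$, $x\ge1$, $\theta>0$. Under $F_\theta$,
$$
\P(S_m>t)=E\exp\bigl(Z_m^{1+\theta}-(Z_m+t)^{1+\theta}\bigr),\qquad Z_m=\ln X_{(m-1,m)} .
$$
For $t>0$ the expression under the expectation decreases strictly in $Z_m$. Also $Z_l\le Z_k$, and
this inequality is strict with positive probability. Hence $H^{(k)}>H^{(l)}$ on $(1,\infty)$, and
$b_T(F_\theta)>0$ for all three statistics.

Take $a=b_T(F_\theta)/2$. Let $\Lambda_n$ be the log-likelihood ratio of the sample for $F_\theta$
against the d.f.\ $1-1/x$, and let $K(\theta)>0$ be the corresponding Kullback--Leibler
information. Then
$$
\P_{H_0}(T_n\ge a)\ge e^{-2nK(\theta)}\,\P_\theta\bigl(T_n\ge a,\ \Lambda_n\le2nK(\theta)\bigr),
$$
and the last probability tends to one. Therefore
$\limsup(-2n^{-1}\ln\ell_n)\le4K(\theta)$ almost surely under $F$. Since $K(\theta)\to0$ as
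$\theta\to0$, the slope is zero.
\end{proof}

\section{Conclusion}

Volkova's tests cannot be freed from the known threshold just by replacing the empirical d.f.\
with that of a second ratio: for every choice of the orders, the resulting statistics have zero
slope at some fixed alternative. A valid characterization, and a test consistent against all
continuous alternatives, are recovered by requiring both ratios to be Pareto and by taking orders
that differ by at most three. Table \ref{tab} collects the results. Apart from the gaps $4$ and
$5$, it remains to settle the other values of $l$ for the gap $6$, and to find out whether there
are any exceptional pairs with $k-l\ge7$.

\begin{table}[htbp]\centering
\caption{Does the property characterize ${\cal P}^*$? Here $2\le l<k$.}\label{tab}
\bigskip
\begin{tabular}{|c|c|l|}
\hline
$k-l$ & $R_l$, $R_k$ have the same law & $R_l$, $R_k$ have the same law from $\cal P$\\
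\hline
$1,2,3$ & no & yes\\
$4,5$ & no & open\\
$6$ & no & no, for large $l\equiv5\pmod{12}$\\
$\ge7$ & no & no, for all but finitely many pairs\\
\hline
\end{tabular}
\end{table}

\end{document}
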